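\documentclass{article}
\usepackage{latexsym}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{ex}{Example}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\ii}{\mathrm{i}}

\title{The largest Spearman's Rho of polynomial copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Amblard, Girard and Menneteau define a copula density from orthonormal functions and a matrix.
We ask how much dependence the best matrix yields for given functions, and whether it improves
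on diagonal matrices and on partitions of unity. For polynomial densities of degree $n$ in each
variable, we prove that the largest Spearman's Rho is $1-(\pi^2+o(1))/n^2$.
The constant $\pi^2$ becomes $11.56\ldots$ for diagonal matrices and $2\pi^2$ for partitions of unity.
No choice of functions can make the latter loss exceed this factor two.
Sharp constants are obtained for general pairs of systems of orthogonal polynomials,
together with the limiting shape of the optimal copulas.
\end{abstract}

\section{Introduction}
%---------------------------------------------------------------%

A bivariate copula is the distribution function of a pair $(U,V)$ of uniform random variables on $[0,1]$.
The strength of the dependence is commonly measured by Spearman's Rho,
\begin{equation}
\label{eqrho}
\rho=12\,\E\big((U-1/2)(V-1/2)\big)=1-6\,\E(U-V)^2 .
\end{equation}
Copulas with a polynomial density are easy to handle, but strong dependence is hard to obtain with them.
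In degree one in each variable, they form the Farlie-Gumbel-Morgenstern (FGM) family, where $\rho\leq 1/3$.
One iteration of this family gives $0.434$~\cite{HK84}, and copulas with cubic sections give
$1/\sqrt3$~\cite{NELSEN97}. Other special classes are studied in~\cite{HK99,MJK,Seliga}.
In degree $n$, Bernstein copulas~\cite{sancetta} reach $n/(n+2)$, see~\cite{Baker}.
Outside the polynomial case, sharp bounds are known for perturbations of independence by a
single product~\cite{AG,Blier} and for B-spline copulas with non-negative coefficients~\cite{Dou}.

Amblard, Girard and Menneteau~\cite{AGM} gather such constructions in one formula,
$c(u,v)={}^t\!\phi(u)A\phi(v)$, where $c$ is the copula density, $\phi$ is a vector of orthonormal
functions and $A$ is a matrix. All their examples with $\rho$ close to one use either a diagonal
matrix or a partition of unity. This raises a question which does not seem to have been considered:
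{\em for given functions $\phi$, what does the best matrix achieve, and is it better than these two
special constructions?}\\

\noindent Here, the question is answered asymptotically for orthogonal polynomials.
For ordinary polynomial densities of degree $n$ in each variable, the smallest value of $1-\rho$
is equivalent to
\begin{center}
\begin{tabular}{cccc}
Bernstein & any partition of unity & diagonal matrix & any matrix\\ \hline
\rule{0pt}{2.6ex}$2/n$ & $2\pi^2/n^2$ & $2j_0^2/n^2$ & $\pi^2/n^2$
\end{tabular}
\end{center}
where $j_0=2.4048\ldots$ is the first positive zero of the Bessel function $J_0$.
The second and fourth entries are cases of our main theorem, which allows a different system of polynomials
in each variable. Each system has a local resolution. A general matrix only pays for the
coarser of the two resolutions, whereas a partition of unity pays for both.

The closest earlier results belong to approximation theory. The order $n^{-2}$ is Korovkin's barrier
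for positive polynomial operators, and $\pi^2$ is the constant of the Fej\'er-Korovkin kernel
on the circle~\cite{DeVore,Korovkin} and of Bohman's kernel on the line~\cite{Bohman}.
These kernels act by convolution, so that their margins are automatically correct.
The corresponding convolution for Legendre polynomials~\cite{Bochner} produces exactly the diagonal matrices.
It gives the third entry above, which is thus a consequence of classical results, and it misses the optimum.
Our optimal copulas are built without any invariance.
Two known devices are adapted in the proofs: localization by rapidly decreasing
polynomials, as in~\cite{MNT}, and the repair of deficient margins by a product term, as in~\cite{AWR}.

Section~\ref{secdef} introduces the families under study. The main results are stated in
Section~\ref{secdep}, and bounds for a fixed degree in Section~\ref{secfix}.
Section~\ref{secex} treats several bases and Section~\ref{seconcl} lists what remains open.
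The Appendix contains the proofs.

\section{Three families of copulas}
%---------------------------------------------------------------%
\label{secdef}

We write $e_1={}^t(1,0,\dots,0)\in\R^p$ and $(f\otimes g)(u,v)=f(u)g(v)$.
Convergence in distribution is denoted by $\Rightarrow$. For a set $\cF$ of copula densities,
$\rho(\cF)$ is the supremum of Spearman's Rho over $\cF$.

\begin{definition}
\label{def1}
Let $\phi,\psi:[0,1]\to\R^p$ be two vectors of orthonormal functions with $\phi_1=\psi_1=1$.
\begin{itemize}
\item $\cC_{\phi,\psi}$ is the set of non-negative functions $c(u,v)={}^t\!\phi(u)A\psi(v)$ such that
$Ae_1={}^t\!Ae_1=e_1$.
\item $\cP_{\phi,\psi}$ is the set of those $c\in\cC_{\phi,\psi}$ which are finite sums
$\sum_k f_k\otimes g_k$, where $f_k\geq0$ is in the span of $\phi$ and $g_k\geq 0$ is in the span of $\psi$.
\end{itemize}
\end{definition}
The conditions on $A$ mean that both margins are uniform, and $\cC_{\phi,\phi}$ is the family of~\cite{AGM}.
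The set $\cP_{\phi,\phi}$ contains every copula based on a partition of unity~\cite{LMT} taken in the span of $\phi$,
whatever the number and the masses of its elements. The loss caused by this restriction
is bounded independently of $\phi$:

\begin{prop}
\label{proptwo}
For every $\phi$, one has $\rho(\cC_{\phi,\phi})^2\leq\rho(\cP_{\phi,\phi})\leq\rho(\cC_{\phi,\phi})$.
In particular,
$$
1-\rho(\cP_{\phi,\phi})\leq 2\,\big(1-\rho(\cC_{\phi,\phi})\big).
$$
\end{prop}

\noindent From now on, $w_1$ and $w_2$ are probability densities on $[-1,1]$ such that
\begin{itemize}
\item[(H)] $w_i$ is continuous and positive on $(-1,1)$, and $w_i(x)\sqrt{1-x^2}$ is bounded.
\end{itemize}
Let $Q_i$ be the quantile function of $w_i$, and let $E^i_n$ be the space of polynomials of degree at most $n$
in $Q_i(u)$. The {\em resolution} associated to $w_i$ is the bounded function
$$
\ell_i(u)=w_i(Q_i(u))\sqrt{1-Q_i(u)^2},\qquad u\in(0,1).
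$$

\begin{definition}
\label{def2}
Let $p=n+1$. Let $\phi$ (resp.\ $\psi$) consist of the orthonormal polynomials of $w_1$ (resp.\ $w_2$)
of degrees $0,\dots,n$, composed with $Q_1$ (resp.\ $Q_2$). We set $\cC_n=\cC_{\phi,\psi}$ and
$\cP_n=\cP_{\phi,\psi}$. The densities of $\cC_n$ whose total degree in $(Q_1(u),Q_2(v))$ is at most $n$
form the set $\cT_n$.
\end{definition}
Thus, $\cC_n$ is the set of all copula densities in $E_n^1\otimes E_n^2$, and $\cT_n$ corresponds to matrices
which vanish below the anti-diagonal. Diagonal matrices give Lancaster's expansions~\cite{Lancaster};
see~\cite{Longla} for their use as copulas.

\begin{ex}
\label{exleg}
In the Legendre case $w_1=w_2=1/2$, one has $Q_i(u)=2u-1$ and $\ell_i(u)=\sqrt{u(1-u)}$.
Here, $\cC_n$ is the set of all polynomial copula densities of degree at most $n$ in each variable.
\end{ex}
Nothing is lost by excluding unbounded supports, such as that of the Hermite weight.
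Indeed, the sections $c(u,\cdot)$ have unit $L_1$ norm in a finite-dimensional space, so their coordinates
are bounded polynomials in $Q_1(u)$. If $Q_1$ is unbounded, these coordinates are constant and $c=1$.

\section{Dependence properties}
%---------------------------------------------------------------%
\label{secdep}

Let $\cB$ be the set of distributions on $\R$ whose characteristic function vanishes outside $[-1,1]$.
The following inequality goes back to Bohman~\cite{Bohman}.

\begin{lemm}
\label{lembohman}
If the distribution of $Z$ is in $\cB$, then $\E Z^2\geq\pi^2$. Equality holds if and only if $Z$ has the density
$$
\kappa(z)=\frac{4\pi\cos^2(z/2)}{(\pi^2-z^2)^2},
$$
whose characteristic function is $\hat\kappa(\xi)=(1-|\xi|)\cos(\pi\xi)+\sin(\pi|\xi|)/\pi$ on $[-1,1]$.
\end{lemm}
The class $\cB$ appears when densities of $E_n^i$ are observed at the scale $\ell_i/n$:

\begin{lemm}
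\label{lemone}
Assume (H) and fix $i\in\{1,2\}$. Let $(U_n,S_n)$ be random pairs such that $U_n$ is uniform on $[0,1]$
and the conditional density of $U_n$ given $S_n$ belongs to $E_n^i$.
\begin{itemize}
\item[(i)] If $S_n\in[0,1]$ and $(U_n,n(U_n-S_n))\Rightarrow(U,Y)$ along a subsequence, then the conditional
distribution of $Y/\ell_i(U)$ given $U$ is almost surely in $\cB$.
\item[(ii)] In all cases, $\liminf n^2\,\E\,\var(U_n|S_n)\geq\pi^2\int_0^1\ell_i^2$.
\end{itemize}
\end{lemm}
Our main result shows that the three families are governed by three norms of the vector $(\ell_1,\ell_2)$.

\begin{theo}
\label{theomain}
Under (H), as $n\to\infty$,
\begin{eqnarray*}
n^2(1-\rho(\cC_n))&\to&6\pi^2\int_0^1\max(\ell_1(u),\ell_2(u))^2\,du,\\
n^2(1-\rho(\cP_n))&\to&6\pi^2\int_0^1\big(\ell_1(u)^2+\ell_2(u)^2\big)\,du,\\
n^2(1-\rho(\cT_n))&\to&6\pi^2\int_0^1\big(\ell_1(u)+\ell_2(u)\big)^2\,du.
\end{eqnarray*}
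\end{theo}
Taking $w_1=w_2$ shows that the factor $2$ in Proposition~\ref{proptwo} cannot be lowered.
Besides, the change $v\mapsto1-v$ reverses the sign of $\rho$ and replaces $w_2(x)$ by $w_2(-x)$,
hence $\ell_2(u)$ by $\ell_2(1-u)$. Since $\cC_n$ is convex and compact, the whole range of Spearman's Rho follows:

\begin{coro}
\label{cororange}
Assume (H) and $w_1=w_2$. The values of $\rho$ on $\cC_n$ form an interval $[-1+\alpha_n^-,1-\alpha_n^+]$, where
$$
\alpha_n^+\sim\frac{6\pi^2}{n^2}\int_0^1\ell_1(u)^2du,\qquad
\alpha_n^-\sim\frac{6\pi^2}{n^2}\int_0^1\max(\ell_1(u),\ell_1(1-u))^2du .
$$
\end{coro}
All asymptotically optimal copulas have the same shape near the diagonal:

\begin{theo}
\label{theoshape}
Assume (H). Let $(\cF_n,\ell)$ be either $(\cC_n,\max(\ell_1,\ell_2))$ or $(\cT_n,\ell_1+\ell_2)$.
If $(U_n,V_n)$ has a density $c_n\in\cF_n$ with $1-\rho(c_n)\sim1-\rho(\cF_n)$, then
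$$
\left(U_n,\frac{n(V_n-U_n)}{\ell(U_n)}\right)\Rightarrow(U,Z),
$$
where $U$ is uniform, and $Z$ is independent of $U$ with density $\kappa$.
\end{theo}
For Kendall's Tau, we obtain the exact order but not the constant:

\begin{coro}
\label{corotau}
Under (H), on each of $\cC_n$, $\cP_n$ and $\cT_n$, the infimum of $n(1-\tau)$
stays between two positive constants as $n\to\infty$.
\end{coro}

\section{Bounds for a fixed degree}
%---------------------------------------------------------------%
\label{secfix}

Any two quadrature rules with positive weights give an upper bound on the dependence.

\begin{prop}
\label{propquad}
For $i\in\{1,2\}$, let $\tilde Q_i$ be the quantile function of a distribution on $[-1,1]$ having the same moments
as $w_i$ up to order $n+1$. If $(U,V)$ has a density in $\cC_n$, then
$$
\E\big(Q_1(U)Q_2(V)\big)\leq\int_0^1\tilde Q_1(u)\tilde Q_2(u)\,du .
$$
\end{prop}
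In the Legendre case, the left-hand side is $\rho/3$. Lower bounds are then provided by the set $\cD_n\subset\cC_n$
of densities with a diagonal matrix. The next statement combines a result of Bochner~\cite{Bochner} with an
extremal problem of Chebyshev (\cite{Szego}, paragraph~7.72), and is included for comparison.

\begin{prop}
\label{propdiag}
In the Legendre case, $\rho(\cD_n)$ is the largest zero $x_n$ of
$R_n=P_{\lfloor n/2\rfloor+1}+P_{\lceil n/2\rceil+1}$, where $P_k$ is the Legendre polynomial with $P_k(1)=1$.
Moreover, $1-x_n\sim2j_0^2/n^2$.
\end{prop}

\section{Examples}
%---------------------------------------------------------------%
\label{secex}

\subsection{The Legendre basis}

In Example~\ref{exleg}, $\int_0^1\ell_i^2=1/6$, and the three limits in Theorem~\ref{theomain} are
$\pi^2$, $2\pi^2$ and $4\pi^2$. Since $\pi^2<2j_0^2<2\pi^2$, it follows that
$$
\rho(\cP_n)<\rho(\cD_n)<\rho(\cC_n)\quad\mbox{for all large }n .
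$$
For small degrees, Proposition~\ref{propquad} can be applied to the Gauss rule with $n/2+1$ nodes and the
Lobatto rule with $n/2+2$ nodes if $n$ is even, and to the two Radau rules with $(n+3)/2$ nodes if $n$ is odd.
Rounded values are:
\begin{center}
\begin{tabular}{l|cccccc}
$n$ & 1 & 2 & 3 & 4 & 6 & 8\\ \hline
Bernstein & 0.333 & 0.500 & 0.600 & 0.667 & 0.750 & 0.800\\
$\rho(\cD_n)$ & 0.333 & 0.577 & 0.690 & 0.775 & 0.861 & 0.906\\
upper bound on $\rho(\cC_n)$ & 0.333 & 0.577 & 0.716 & 0.791 & 0.876 & 0.917
\end{tabular}
\end{center}
The last two rows coincide for $n=1$ and $n=2$, where they give the known values $1/3$ and $1/\sqrt3$.

\subsection{Power functions}

Let $0<\gamma\leq2$ and $Q_1(u)=Q_2(u)=2u^\gamma-1$. The densities are polynomials in $(u^\gamma,v^\gamma)$,
and $\cC_1$ is one of the modified FGM families of~\cite{HK99}. Condition (H) holds with
$\ell_i(u)^2=(u^{2-\gamma}-u^2)/\gamma^2$, so that
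$$
1-\rho(\cC_n)\sim\frac{2\pi^2}{\gamma(3-\gamma)\,n^2}.
$$
The best of these exponents is $\gamma=3/2$. For $\gamma=2$, Corollary~\ref{cororange} gives an asymmetric range:
$\alpha_n^+\sim\pi^2/n^2$ and $\alpha_n^-\sim11\pi^2/(8n^2)$.

\subsection{The cosine basis}

When $w_1=w_2$ is the arcsine density, $Q_i(u)=-\cos(\pi u)$ and, up to signs,
$\phi_{j+1}(u)=\sqrt2\cos(j\pi u)$ for $j\geq1$. Here $\ell_i=1/\pi$ and $1-\rho(\cC_n)\sim6/n^2$.
Since $\int_0^1du/\ell_i(u)=\pi$ always holds, Jensen's inequality shows that every other
pair of densities satisfying (H) has a strictly larger constant.

For this basis, the diagonal matrix with entries $\hat\kappa(j/(n+1))$, $j=0,\dots,n$, is asymptotically optimal.
Indeed, let $Z$ have density $\kappa$ and be independent of $U$, and set
$\pi V=\arccos\cos(\pi U+Z/(n+1))$. Computing $\E(\cos(j\pi V)|U)$ shows that $(U,V)$ is associated to this
matrix, and $|V-U|\leq|Z|/(\pi(n+1))$ yields $\rho\geq1-6/(n+1)^2$.

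\subsection{The periodic trigonometric basis}

The basis $1$, $\sqrt2\sin(2\pi ju)$, $\sqrt2\cos(2\pi ju)$, $1\leq j\leq n$, is not covered by
Theorem~\ref{theomain}. The Fej\'er copula of~\cite{AGM} gives $1-\rho\sim6\log n/(\pi^2n)$.
The logarithm can be removed, but the order cannot be improved further:
$$
\frac{6}{\pi^2(n+1)}\leq1-\rho(\cC_{\phi,\phi})\leq\frac{3}{n+1}.
$$
For the left inequality, let $f$ be the projection of $u-1/2$ on the span of $\phi$. Then
$\rho=12\,\E(f(U)f(V))\leq12\int_0^1f^2=6\pi^{-2}\sum_{j\leq n}j^{-2}$.
For the right one, take $V=U+t$ modulo one, where $t=Z/(2\pi(n+1))$ and $Z$ is as above.
The density of $(U,V)$ is in $\cC_{\phi,\phi}$, and $\E((U-V)^2|Z)\leq|t|$, while $\E|Z|\leq\pi$.

\section{Conclusion and further work}
%---------------------------------------------------------------%
\label{seconcl}

For given functions $\phi$, a general matrix can at best halve the value of $1-\rho$ obtained with partitions of unity,
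and orthogonal polynomials achieve this gain in the limit. For Legendre polynomials, the optimum
also requires off-diagonal entries. The exact value of $\rho(\cC_n)$ in the Legendre case is only bracketed here
when $n\geq3$, and our asymptotically optimal Legendre matrices have no simple closed form.
The sharp constants for Kendall's Tau and for the periodic basis are also left open.

\section{Appendix}
%---------------------------------------------------------------%

Let $\vartheta_i(u)=\arccos(-Q_i(u))$. This is an increasing homeomorphism from $[0,1]$ onto $[0,\pi]$,
with continuous derivative $1/\ell_i$ on $(0,1)$. Extend its inverse to an even $2\pi$-periodic function $H_i$.
Then $H_i'=\ell_i\circ H_i$ on $(0,\pi)$, and $H_i$ is $L$-Lipschitz on $\R$, where $L$ is an upper bound
on $\ell_1$ and $\ell_2$. Since $Q_i(H_i(\theta))=-\cos\theta$, a function $f$ is in $E_n^i$ if and only if
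$f\circ H_i$ is an even trigonometric polynomial of degree at most $n$.

We use the following standard fact:
\begin{itemize}
\item[(F)] In finite dimension, the mean of an integrable random vector is a finite convex combination of its values.
\end{itemize}
Two further lemmas are proved in Subsection~\ref{proofaux}.

\begin{lemm}
\label{lemgrowth}
Under (H), there is a sequence $B_n=e^{o(n)}$ such that $\max|f|\leq B_n\int_0^1|f|$ for all $f\in E_n^1\cup E_n^2$.
In particular, the densities of $\cC_n$ are bounded by $B_n$.
\end{lemm}

\begin{lemm}
\label{lemlimit}
Let $\Omega\subset(0,1)\times\R$ be an open set containing $(0,1)\times\{0\}$, and let $G$ be positive and continuous on $\Omega$.
Suppose that the distribution of $(S_n,T_n)$, restricted to $\Omega$, is
$$
q_n(s,t)\,G(s,t)\,dt\,\nu_n(ds),
$$
where the measures $\nu_n$ have bounded masses and $q_n(s,\cdot)$ is a trigonometric polynomial of degree at most $n$,
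bounded by $B_n$ on $\R$. If $(S_n,nT_n)\Rightarrow(U,Z)$ along a subsequence, with $U$ uniform on $[0,1]$, then the conditional
distribution of $Z$ given $U$ is almost surely in $\cB$.
\end{lemm}

\subsection{Proofs of main results}

\paragraph{Proof of Proposition~\ref{proptwo}.}

Only the first inequality needs a proof. Let $c\in\cC_{\phi,\phi}$ and $m(s)=\int_0^1(v-1/2)c(s,v)dv$.
By~(\ref{eqrho}) and the Cauchy-Schwarz inequality, $\rho(c)^2\leq12\int_0^1m^2$.
Applying (F) to $s\mapsto(c(s,\cdot),m(s)^2)$ gives points $s_k$ and convex weights $\lambda_k$ with
$$
\sum_k\lambda_k\,c(s_k,\cdot)=1,\qquad\sum_k\lambda_k\,m(s_k)^2=\int_0^1m^2 .
$$
The density $\sum_k\lambda_k\,c(s_k,\cdot)\otimes c(s_k,\cdot)$ is therefore in $\cP_{\phi,\phi}$, and its
Spearman's Rho is $12\int_0^1m^2$. \hfill $\Box$

\paragraph{Proof of Theorem~\ref{theomain}.}

In Steps 1 to 4, either $\cF_n=\cC_n$ and $\|\cdot\|$ is the maximum norm on $\R^2$, or $\cF_n=\cT_n$ and
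$\|(x,y)\|=|x|+|y|$. Let $\ell=\|(\ell_1,\ell_2)\|$ and let $\Delta_n$ be the infimum of $n^2\E(U-V)^2$ over $\cF_n$.
By~(\ref{eqrho}), we have to prove that $\Delta_n\to\pi^2\int_0^1\ell^2$.\\

\noindent{\em Step 1: the lower bound.}
Let $(U_n,V_n)$ have density $c_n\in\cF_n$, and suppose that $(U_n,n(V_n-U_n))\Rightarrow(U,Y)$ along a subsequence.
We claim that
\begin{equation}
\label{claim}
\mbox{given $U$, the distribution of $Y/\ell(U)$ is almost surely in $\cB$.}
\end{equation}
For $\cC_n$, apply Lemma~\ref{lemone}(i) to $(U_n,V_n)$ with $i=1$ and to $(V_n,U_n)$ with $i=2$.
Since $\cB$ is invariant under a change of sign and $\ell(U)$ is one of $\ell_1(U)$, $\ell_2(U)$, the claim follows.

For $\cT_n$, let $\sigma=\vartheta_1+\vartheta_2$ and define $(S_n,T_n)$ by
$$
\sigma(S_n)=\vartheta_1(U_n)+\vartheta_2(V_n),\quad
T_n=\vartheta_2(V_n)-\vartheta_2(S_n)=\vartheta_1(S_n)-\vartheta_1(U_n).
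$$
Then $S_n$ lies between $U_n$ and $V_n$. By the mean value theorem, $V_n-U_n=(\ell_1(S_n')+\ell_2(S_n''))T_n$
for some $S_n',S_n''$ between $U_n$ and $V_n$. Hence $(S_n,nT_n)\Rightarrow(U,Y/\ell(U))$.
The map $(\theta,\theta')\mapsto(\theta+\theta',\theta')$ preserves Lebesgue measure and, for fixed $S_n$,
the variable $T_n$ is a translate of $\vartheta_2(V_n)$. The distribution of $(S_n,T_n)$ thus has the form required in
Lemma~\ref{lemlimit}, with $\nu_n=d\sigma$ and
\begin{eqnarray*}
q_n(s,t)&=&c_n\big(H_1(\vartheta_1(s)-t),H_2(\vartheta_2(s)+t)\big),\\
G(s,t)&=&H_1'(\vartheta_1(s)-t)\,H_2'(\vartheta_2(s)+t),
\end{eqnarray*}
on the set $\Omega$ where both angles are in $(0,\pi)$. The degree of $q_n(s,\cdot)$ is at most the total degree of $c_n$,
and $0\leq q_n\leq B_n$. This proves~(\ref{claim}).

Along any subsequence where $n^2\E(U_n-V_n)^2$ has a finite limit, the pairs $(U_n,n(V_n-U_n))$ are tight.
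After a further extraction, Fatou's lemma, (\ref{claim}) and Lemma~\ref{lembohman} give
\begin{equation}
\label{fatou}
\lim n^2\E(U_n-V_n)^2\geq\E Y^2\geq\pi^2\int_0^1\ell^2 .
\end{equation}
Therefore $\liminf\Delta_n\geq\pi^2\int_0^1\ell^2$.\\

\noindent{\em Step 2: a polynomial concentrated near the diagonal.}
Let $f$ be a smooth, real, even function supported in $[-\omega,\omega]$ for some $\omega<1/2$, with $\int f^2=1$. Then
$$
\zeta(z)=(2\pi)^{-1/2}\int f(\xi)e^{\ii\xi z}d\xi
$$
is a real even Schwartz function with $\int\zeta^2=1$. The number $\beta=\int z^2\zeta(z)^2dz=\int f'^2$ can be made arbitrarily
close to $\pi^2$, by approximating $\sqrt2\cos(\pi\xi)$ in $H_0^1(-1/2,1/2)$.
Let $g$ be continuous with compact support in $(0,1)$ and $0\leq g<1$. Put $\varepsilon=1-\int_0^1g^2$ and
$$
F(u,z)=g(u)\,\ell(u)^{-1/2}\,\zeta(z/\ell(u)),
$$
with $F=0$ where $g=0$. This function is continuous on $[0,1]\times\R$, and $(1+|z|)^2F(u,z)$ is bounded.

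Choose a real Schwartz function $\chi$ on $\R^2$, even in each variable, whose Fourier transform
$\hat\chi(\eta)=\int\chi(s)e^{\ii\eta\cdot s}ds$ equals $1$ for $\|\eta\|\leq\omega$ and $0$ for $\|\eta\|\geq1/2$.
For an integer $m\geq 1$ and $(\theta,\theta')\in\R^2$, define
\begin{eqnarray*}
F_m(\theta,\theta')&=&F\big(H_1(\theta),\,m(H_2(\theta')-H_1(\theta))\big),\\
p_m(\theta,\theta')&=&\int_{\R^2}F_m(\theta+s/m,\theta'+s'/m)\,\chi(s,s')\,ds\,ds' .
\end{eqnarray*}
Both functions are even and $2\pi$-periodic in each variable. The Fourier coefficient of $p_m$ at $(j,k)$ is that of $F_m$
multiplied by $\hat\chi(j/m,k/m)$, so it vanishes unless $\|(j,k)\|\leq m/2$. Consequently,
$$
a_m(u,v)=m\,p_m(\vartheta_1(u),\vartheta_2(v))^2
$$
is a non-negative polynomial in $(Q_1(u),Q_2(v))$. It has degree at most $m$ in each variable, and total degree at most $m$
when $\cF_n=\cT_n$. Extend it by zero outside $[0,1]^2$. We show that, for a constant $M$ independent of $m$,
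\begin{equation}
\label{domin}
a_m(u,v)\leq Mm\,(1+m|v-u|)^{-4},
\end{equation}
and that, whenever $u_m\to u\in[0,1]$ and $m(v_m-u_m)\to z$,
\begin{equation}
\label{local}
a_m(u_m,v_m)/m\to F(u,z)^2 .
\end{equation}
In the integral defining $p_m(\vartheta_1(u),\vartheta_2(v))$, the second argument of $F$ is $m(v-u)+e$ with
$|e|\leq L(|s|+|s'|)$. Since $1+|z|\leq(1+|z+e|)(1+|e|)$ for all $z$, the decay of $F$ and $\chi$ gives~(\ref{domin}).

For~(\ref{local}), assume first that $0<u<1$. By dominated convergence,
$$
p_m(\vartheta_1(u_m),\vartheta_2(v_m))\to\int_{\R^2}F\big(u,\,z-\ell_1(u)s+\ell_2(u)s'\big)\chi(s,s')\,ds\,ds' .
$$
Insert the definition of $\zeta$. The integration in $(s,s')$ multiplies $f(\xi)$ by the value of $\hat\chi$ at
$\xi\,(-\ell_1(u),\ell_2(u))/\ell(u)$. This point has norm $|\xi|\leq\omega$, so the multiplier is one and the limit is $F(u,z)$.
If $u\in\{0,1\}$, then $g$ vanishes near $u$, the integrand tends to zero, and~(\ref{local}) holds again.\\

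\noindent{\em Step 3: the margins of $a_m$.}
Consider the deficits, which depend on $m$:
$$
d_1(u)=1-\int_0^1a_m(u,v)dv,\qquad d_2(v)=1-\int_0^1a_m(u,v)du .
$$
They satisfy $d_i\in E_m^i$. Let $t_m\to t$ in $[0,1]$. From~(\ref{domin}), (\ref{local}) and dominated convergence,
$$
1-d_1(t_m)=\int_\R\frac{a_m(t_m,t_m+z/m)}{m}\,dz\to\int_\R F(t,z)^2dz=g(t)^2,
$$
and similarly for $d_2$. In the same way, $m\int_0^{t_m}(d_2-d_1)$ is equal to
$$
\int_{\R^2}\frac1m\,a_m\Big(t_m+\frac ym,\,t_m+\frac{y+z}m\Big)
\big({\mathbb I}\{y\leq0\}-{\mathbb I}\{y+z\leq0\}\big)\,dy\,dz .
$$
The integrand is dominated by $M(1+|z|)^{-4}\,{\mathbb I}\{|y|\leq|z|\}$, and the limit is $\int zF(t,z)^2dz=0$
because $\zeta$ is even. Since the sequence $(t_m)$ is arbitrary and $[0,1]$ is compact,
\begin{equation}
\label{margins}
d_i\to1-g^2\ \mbox{ uniformly},\qquad\sup_t\left|\int_0^t(d_1-d_2)\right|=o(1/m).
\end{equation}
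Dominated convergence also gives
\begin{equation}
\label{cost}
m^2\int_0^1\!\!\int_0^1(u-v)^2a_m(u,v)\,du\,dv\to\beta\int_0^1g^2\ell^2\leq\beta\int_0^1\ell^2 .
\end{equation}

\noindent{\em Step 4: completion into a copula.}
The function $1-g^2$ is positive and continuous. By~(\ref{margins}) and the Weierstrass theorem, there are an integer $m_0$ and
positive functions $\bar d_i\in E^i_{m_0}$, independent of $m$, such that
\begin{equation}
\label{ratio}
2/3\leq d_i/\bar d_i\leq4/3\quad\mbox{for all large }m.
\end{equation}
Fix $\delta\in(0,1/2)$. For large $n$, take $r=\lfloor\delta n\rfloor$ and $m=n-2r-m_0$, and put
$\varepsilon_m=\int_0^1d_1=\int_0^1d_2$, so that $\varepsilon_m\to\varepsilon$.

Let $(X_1,X_2)$ be a comonotone pair with marginal densities $d_1/\varepsilon_m$ and $d_2/\varepsilon_m$.
Then $\int_0^{X_1}d_1=\int_0^{X_2}d_2$. Since $d_2$ is bounded below uniformly in $m$,
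(\ref{margins}) shows that $|X_1-X_2|=o(1/n)$, uniformly.

Let $Z$ have density $\kappa$ and be independent of $(X_1,X_2)$, and set
$T_i=\arccos\cos(\vartheta_i(X_i)+Z/r)$. The Lipschitz property of $H_i$ yields
\begin{equation}
\label{close}
\E(H_i(T_i)-X_i)^2\leq(L\pi/r)^2 .
\end{equation}
Given $\vartheta_i(X_i)=\theta$, the mean of $\cos(jT_i)$ is $\hat\kappa(j/r)\cos(j\theta)$.
The conditional density of $T_i$ on $[0,\pi]$ is therefore the symmetric non-negative kernel
$$
K(\theta,t)=\frac1\pi\Big(1+2\sum_{j=1}^{r}\hat\kappa(j/r)\cos(j\theta)\cos(jt)\Big).
$$
Let $f_{i,t}$ and $\bar f_{i,t}$ be the probability densities on $[0,1]$ proportional to $d_i(u)K(\vartheta_i(u),t)$
and to $\bar d_i(u)K(\vartheta_i(u),t)$ respectively. The first one is the conditional density of $X_i$ given $T_i=t$,
and~(\ref{ratio}) implies $f_{i,t}\geq\bar f_{i,t}/2$. Hence
$$
b_{s,t}=(f_{1,s}-\bar f_{1,s}/2)\otimes\bar f_{2,t}+\bar f_{1,s}\otimes(f_{2,t}-\bar f_{2,t}/2)
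$$
is a probability density with margins $f_{1,s}$ and $f_{2,t}$. It is a polynomial in $(Q_1(u),Q_2(v))$ of total degree
at most $m+m_0+2r=n$.

Draw $(X_1',X_2')$ with conditional density $b_{T_1,T_2}$. Its density $b=\E\,b_{T_1,T_2}$ is again a non-negative polynomial
of total degree at most $n$. Moreover, $(X_i',T_i)$ has the same distribution as $(X_i,T_i)$.
The margins of $\varepsilon_mb$ are thus $d_1$ and $d_2$, so that
$$
a_m+\varepsilon_mb\in\cF_n .
$$
Apply Minkowski's inequality along the chain $X_1'$, $H_1(T_1)$, $X_1$, $X_2$, $H_2(T_2)$, $X_2'$.
By~(\ref{close}),
$$
\big(\E(X_1'-X_2')^2\big)^{1/2}\leq4L\pi/r+o(1/n).
$$
Together with~(\ref{cost}), this gives
$$
\limsup_{n\to\infty}\Delta_n\leq\frac{\beta}{(1-2\delta)^2}\int_0^1\ell^2+\varepsilon\Big(\frac{4L\pi}{\delta}\Big)^2 .
$$
The left-hand side does not depend on $g$, $\delta$ or $f$. Letting $\varepsilon\to0$, then $\delta\to0$ and $\beta\to\pi^2$,
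completes the proof for $\cC_n$ and $\cT_n$.\\

\noindent{\em Step 5: partitions of unity.}
If $U$ and $V$ are independent given a random variable $S$, then
\begin{equation}
\label{decomp}
\E(U-V)^2=\E\,\var(U|S)+\E\,\var(V|S)+\E\big(\E(U|S)-\E(V|S)\big)^2 .
\end{equation}
A density of $\cP_n$ is a finite mixture of products of probability densities taken in $E_n^1$ and $E_n^2$.
With $S$ the label of the component, (\ref{decomp}) and Lemma~\ref{lemone}(ii) give the lower bound.

Conversely, apply Steps 1 to 4 to the pairs $(w_1,w_1)$ and $(w_2,w_2)$. This provides copula densities
$c_n^i\in E_n^i\otimes E_n^i$ with
$$
n^2\int_0^1\!\!\int_0^1(u-s)^2c_n^i(s,u)\,ds\,du\to\pi^2\int_0^1\ell_i^2 .
$$
Let $S$ be uniform and, given $S$, let $U_n$ and $V_n$ be independent with densities $c_n^1(S,\cdot)$ and $c_n^2(S,\cdot)$.
Both are uniform, and their joint density is in $\cP_n$ by (F). Now,
$$
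\E(U_n-S)^2=\E\,\var(U_n|S)+\E(\E(U_n|S)-S)^2 .
$$
Lemma~\ref{lemone}(ii) forces the first term on the right to be equivalent to $\pi^2n^{-2}\int_0^1\ell_1^2$, and the second
to be $o(n^{-2})$. The same holds for $V_n$ with $\ell_2$. By~(\ref{decomp}),
$n^2\E(U_n-V_n)^2\to\pi^2\int_0^1(\ell_1^2+\ell_2^2)$. \hfill $\Box$

\paragraph{Proof of Theorem~\ref{theoshape}.}

By Theorem~\ref{theomain}, $n^2\E(U_n-V_n)^2\to\pi^2\int_0^1\ell^2$. The pairs $(U_n,n(V_n-U_n))$ are thus tight, and
every limit point $(U,Y)$ gives equalities in~(\ref{fatou}). For $Z=Y/\ell(U)$, (\ref{claim}) and Lemma~\ref{lembohman} give
$\E(Z^2|U)\geq\pi^2$, so $\E(Z^2|U)=\pi^2$ almost surely. By the equality case of that lemma, the conditional density of $Z$
given $U$ is $\kappa$. The limit point is therefore unique. \hfill $\Box$

\paragraph{Proof of Corollary~\ref{corotau}.}

For a permutation $\sigma$ with $I$ inversions, $I\leq\sum_j|\sigma(j)-j|\leq2I$, see~\cite{DG}.
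Applied to the ranks of a sample whose size tends to infinity, this gives
$$
2\,\E|U-V|\leq1-\tau\leq4\,\E|U-V| .
$$
The upper bound follows from Theorem~\ref{theomain} and the Cauchy-Schwarz inequality.
If the lower bound failed, there would be densities of $\cC_n$ with $n\E|U_n-V_n|\to0$ along a subsequence.
This contradicts Lemma~\ref{lemone}(i), since the Dirac mass at zero is not in $\cB$. \hfill $\Box$

\paragraph{Proof of Proposition~\ref{propquad}.}

Write the density as $\tilde c(Q_1(u),Q_2(v))$, where $\tilde c$ is a polynomial, and let $\mu_i$ be the distribution with
quantile function $\tilde Q_i$. For all $x\in[-1,1]$,
$$
\int\tilde c(x,y)\mu_2(dy)=\int\tilde c(x,y)w_2(y)dy=1,
$$
and symmetrically in $y$. Thus $\tilde c(x,y)\mu_1(dx)\mu_2(dy)$ is a coupling of $\mu_1$ and $\mu_2$.
Since $xy\,\tilde c(x,y)$ has degree at most $n+1$ in each variable, the mean of $xy$ under this coupling is
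$\E(Q_1(U)Q_2(V))$. Among all couplings, this mean is largest for the comonotone one. \hfill $\Box$

\paragraph{Proof of Proposition~\ref{propdiag}.}

Let $x=2u-1$ and $y=2v-1$. The matrix diag$\{1,\lambda_1,\dots,\lambda_n\}$ gives
$c=\sum_{k=0}^n(2k+1)\lambda_kP_k(x)P_k(y)$ with $\lambda_0=1$. Let $q(x)$ be the value at $y=1$.
The product formula for Legendre polynomials reads
$$
c=\frac1\pi\int_0^\pi q\Big(xy+\sqrt{(1-x^2)(1-y^2)}\,\cos t\Big)dt ,
$$
so $c\geq0$ if and only if $q\geq0$ on $[-1,1]$. Moreover, $\rho=\lambda_1=\int_{-1}^1xq(x)dx\big/\int_{-1}^1q(x)dx$.
The zeros of $R_n$ are the nodes of a Gauss rule ($n$ even) or of a Radau rule with a node at $-1$ ($n$ odd).
This rule has positive weights and is exact in degree $n+1$. Hence $\rho\leq x_n$, with equality when $q$ vanishes
at all the other nodes. This occurs for $q$ proportional to $R_n(x)^2/(x-x_n)^2$ if $n$ is even, and to
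$R_n(x)^2/((1+x)(x-x_n)^2)$ if $n$ is odd. Both are non-negative polynomials of degree $n$ on $[-1,1]$.

Finally, $x_n$ is the largest zero of a Jacobi polynomial $P_k^{(0,0)}$ or $P_k^{(0,1)}$ with $k\sim n/2$.
For these polynomials, $k\arccos x_n\to j_0$ (\cite{Szego}, Theorem~8.1.2). \hfill $\Box$

\subsection{Proofs of auxiliary results}
\label{proofaux}

\paragraph{Proof of Lemma~\ref{lembohman}.}

By the factorization theorem of Boas and Kac~\cite{BK}, a distribution of $\cB$ has a density
$(2\pi)^{-1}|\int f(\xi)e^{\ii\xi z}d\xi|^2$, where $f\in L_2(\R)$ has unit norm and vanishes outside $[-1/2,1/2]$.
If $\E Z^2<\infty$, then $f\in H^1(\R)$, so that $f(\pm1/2)=0$, and $\E Z^2=\int|f'|^2$.
Wirtinger's inequality gives $\E Z^2\geq\pi^2$, with equality exactly when $f$ is a multiple of $\cos(\pi\xi)$
on $[-1/2,1/2]$. This function yields $\kappa$ and $\hat\kappa$. \hfill $\Box$

\paragraph{Proof of Lemma~\ref{lemone}.}

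(i) Let $T_n=\vartheta_i(U_n)-\vartheta_i(S_n)$. By the mean value theorem, $(S_n,nT_n)\Rightarrow(U,Y/\ell_i(U))$.
Let $f_{n,s}\in E_n^i$ be the density of $U_n$ given $S_n=s$. The conditional density of $T_n$ is
$$
f_{n,s}\big(H_i(\vartheta_i(s)+t)\big)\,H_i'(\vartheta_i(s)+t),\qquad0<\vartheta_i(s)+t<\pi .
$$
The first factor is a trigonometric polynomial of degree at most $n$ in $t$, bounded by $B_n$ according to
Lemma~\ref{lemgrowth}. Lemma~\ref{lemlimit} applies, with $\nu_n$ the distribution of $S_n$.\\
(ii) Let $\bar S_n=\E(U_n|S_n)$. The probability densities of $E_n^i$ form a compact convex set, so the conditional density
of $U_n$ given $\bar S_n$ is still in $E_n^i$. Besides, $\E\,\var(U_n|S_n)=\E(U_n-\bar S_n)^2$.
If the lower limit is finite, it is reached along a subsequence on which $(U_n,n(U_n-\bar S_n))\Rightarrow(U,Y)$.
By Fatou's lemma, (i) and Lemma~\ref{lembohman}, it is at least $\E Y^2\geq\pi^2\int_0^1\ell_i^2$. \hfill $\Box$

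\paragraph{Proof of Lemma~\ref{lemgrowth}.}

Write $f=q\circ Q_i$, so that $\int_0^1|f|=\int_{-1}^1|q|w_i$, and let $0<a<1$.
Expanding $q$ in the Legendre polynomials of $[-a,a]$, which are bounded by one there, gives
$$
\max_{[-a,a]}|q|\leq\frac{(n+1)^2}{2a}\int_{-a}^a|q|\leq\frac{(n+1)^2}{2a\,\min_{[-a,a]}w_i}\int_0^1|f| .
$$
By the extremal property of Chebyshev polynomials,
$$
\max_{[-1,1]}|q|\leq\Big(\frac{1+\sqrt{1-a^2}}{a}\Big)^n\max_{[-a,a]}|q| .
$$
The best constant $B_n\geq1$ thus satisfies $\limsup B_n^{1/n}\leq(1+\sqrt{1-a^2})/a$. Let $a\to1$. \hfill $\Box$

\paragraph{Proof of Lemma~\ref{lemlimit}.}

Fix $\xi>1$ and a continuous function $g$ with compact support $I\subset(0,1)$. Choose $\delta\in(0,\pi)$ such that
$I\times[-\delta,\delta]\subset\Omega$. Let $m=\lfloor(\xi-1)n\rfloor$ and $k=n+m+1$.
The trigonometric polynomial $q_n(s,t)\cos^{2m}(t/2)$ has degree less than $k$, and therefore
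\begin{equation}
\label{vanish}
\int_{-\pi}^\pi q_n(s,t)\cos^{2m}(t/2)\,e^{\ii kt}dt=0 .
\end{equation}
Consider the uniformly bounded random variables
$$
X_n=g(S_n)\,{\mathbb I}\{|T_n|\leq\delta\}\,\frac{G(S_n,0)}{G(S_n,T_n)}\,\cos^{2m}(T_n/2)\,e^{\ii kT_n},
$$
taken to be zero when $(S_n,T_n)\notin I\times[-\delta,\delta]$. By~(\ref{vanish}),
$$
\E X_n=-\int_I g(s)G(s,0)\int_{\delta<|t|\leq\pi}q_n(s,t)\cos^{2m}(t/2)\,e^{\ii kt}\,dt\,\nu_n(ds).
$$
This is $O(B_n\cos^{2m}(\delta/2))$, which tends to zero since $m$ grows linearly and $B_n=e^{o(n)}$.
On the other hand, $nT_n$ is tight, $|k-\xi n|\leq1$ and $1-\cos^{2m}(t/2)\leq mt^2/4$.
Thus $X_n-g(S_n)e^{\ii\xi nT_n}\to0$ in probability, and $\E(g(U)e^{\ii\xi Z})=0$.
Since $g$ is arbitrary, almost surely $\E(e^{\ii\xi Z}|U)=0$ for all rational $\xi>1$.
Continuity and complex conjugation extend this to all $|\xi|\geq1$. \hfill $\Box$

\end{document}
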